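# Lower bounds for Muesterov: Arbitrary linear momentum and general gradient transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound the speed-up that momentum can give when it is applied after a nonlinear transform of the gradient, as in the Muesterov algorithm. We allow every momentum scheme with constant scalar coefficients and finite memory $p$. We compare its local linear rate $\rho$ with the condition number $\kappa$ of the smooth strongly convex objectives on which it must converge globally. For Muesterov's soft sign, convergence in all matrix sizes forces $1-\rho\le\kappa^{-1+o(1)}$, whatever the memory, while $\kappa^{-1}$ is attained without momentum. For every nonlinear odd $C^1$ function of the singular values with positive slope at zero, the same requirement forces $1-\rho=O(\kappa^{-2/3})$. Finally, consider any fixed dimension of at least two, and any nonlinear $C^1$ transform tangent at zero to a positive multiple of the identity, such as the regularized Newton–Schulz map. Convergence from all initial data then forces $1-\rho\le\min\{C^p\kappa^{-1},C\kappa^{-1/2-c}\}$. Within this class of methods, only linear transforms admit Nesterov's rate.

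## 1 Introduction

Muon [2] replaces a matrix of averaged gradients by an approximation of its polar factor. With the exact polar factor and a constant learning rate, it fails to converge even on simple quadratics [3]. Regularizing the normalization restores convergence, as shown for Newton–Schulz maps in [4, 5] and for a soft-sign model by de Oliveira, Jatkar, Vicinansa and Sontag [1].

The authors of [1] also propose *Muesterov*, which applies the soft sign to the gradient and feeds the result to Nesterov's recursion. It thus belongs to the family of nonlinearly preconditioned methods [6, 7]. They motivate it by the advantages of Nesterov momentum, prove convergence for restricted parameters, and observe a speed-up on a scalar problem. Their results leave open whether some tuning, or a more elaborate momentum rule, combines global convergence with an accelerated rate.

Negative results of this kind are known for the heavy-ball method. Lessard, Recht and Packard [8] found a cycle at its classical tuning. Goujaud, Taylor and Dieuleveut [9] showed that every accelerated tuning cycles, and the one-dimensional case is treated in [10]. These results concern one two-parameter recursion, whose defect is repaired by passing to Nesterov's. Vasin and Gasnikov [11] rule out full acceleration for all linear-span methods under a constant relative gradient error, but they choose the error together with the hard instance. The transform in Muesterov is fixed in advance and is exact to first order at the minimizer, so neither line of work applies to it.

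In this paper, we show that no linear momentum rule with constant coefficients repairs the loss of acceleration caused by a nonlinear transform. For the soft sign, and for guarantees valid in all matrix sizes, we identify the optimal exponent of $\kappa$: it is that of the method without momentum. We also prove bounds for every nonlinear transform in the classes defined below, however weak its nonlinearity. To our knowledge, these are the first such bounds for a prescribed transform and arbitrary memory.

Several of our tools are classical. We describe schemes by polynomials as in [12], and use the conformal map of the gain-margin problem [13, 14]. We build cycles by interpolation [17] and cyclic symmetrization, as in [9]. The link between Zames–Falb multipliers [15] and stability in all dimensions is known for linear plants [16]. Here the transform is part of the plant, and the main work is to find the additional constraints that it places on the multiplier. The proofs are collected in the appendix.

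## 2 Problem Setup and Preliminaries

Matrices carry the Frobenius norm and inner product. For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^{m\times n}$, and let $\kappa=L/\mu$. These functions satisfy all the assumptions placed on the objective in [1].

### 2.1 Gradient transforms and momentum schemes

A *gradient transform* is a $C^1$ map $N:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ with $N(0)=0$ and $DN(0)=I$. A positive multiple of such a map is handled by rescaling the learning rate. One example, after this normalization, is Muon's Newton–Schulz polynomial applied to $G/(\|G\|+\delta)$ with $\delta>0$.

A *profile* is an odd $C^1$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi'(0)=1$. Applying it to the singular values defines a *spectral transform* $N$ in every matrix size, which acts entrywise on diagonal matrices. The soft sign $(GG^\top+\varepsilon^2I)^{-1/2}G$ is $1/\varepsilon$ times the spectral transform of

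$$\varphi(t)=\frac{t}{\sqrt{1+t^2/\varepsilon^2}}.\tag{1}$$

The rescaling $f\mapsto\varepsilon^{-2}f(\varepsilon\,\cdot)$ preserves $\mathcal F_{\mu,L}$ and reduces (1) to $\varepsilon=1$. Hence no constant below depends on $\varepsilon$, and the same holds for $\delta$.

A *scheme with memory $p$* is a pair of real polynomials $a(z)=\sum_{i\le p}a_iz^i$ and $b(z)=\sum_{i<p}b_iz^i$ with $a_p=1$ and $a(1)=0$. It generates iterates by

$$\sum_{i=0}^{p}a_i\,y_{k+i}+\sum_{i=0}^{p-1}b_i\,N(\nabla f(y_{k+i}))=0.\tag{2}$$

The memory and the coefficients may depend on $\mu$, $L$ and the transform. Muesterov is the iteration

$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac{\alpha}{\varepsilon}N(\nabla f(y_k))$$

with profile (1). It corresponds to $a=(z-1)(z-\beta)$ and $b=\frac\alpha\varepsilon((1+\beta)z-\beta)$.

### 2.2 What counts as acceleration?

A bounded transform limits the step length far from the minimizer. To avoid a lower bound that reflects only this limit, we measure speed locally. The *local rate* of a scheme is

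$$\rho=\max\{|z|:\ a(z)+\lambda b(z)=0\text{ for some }\lambda\in[\mu,L]\}.\tag{3}$$

This is the worst spectral radius of the linearization of (2) on the quadratics $\frac\lambda2\|x\|^2$. Suppose an estimate $\|y_k-x^*\|\le Cr^k\max_{i<p}\|y_i-x^*\|$ holds near their minimizers. Letting the initial data tend to $x^*$ transfers it to the linearization, so $r\ge\rho$.

Globally, we ask for no rate at all. A *cycle* is a nonconstant periodic solution of (2). A scheme is *cycle-free* in a given matrix size if no $f\in\mathcal F_{\mu,L}$ has a cycle. This is necessary for convergence from all initial data.

A run starts *from rest* if, for $k<0$, we set $y_k=y_0$ and replace the transformed gradients by zero. For Muesterov this is the initialization used in [1]. Given a profile, we call a scheme *safe* if at least one of the following holds:

- it is cycle-free in every matrix size;
- $b_{p-1}\neq0$, and every run from rest converges, for every $f\in\mathcal F_{\mu,L}$ in every matrix size.

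Two elementary cases serve as reference points.

**Proposition 1.** *Consider Muesterov with $\alpha=\varepsilon/L$ on $\mathcal F_{\mu,L}$.*

1. *For $\beta=0$, it converges from all initial data in every matrix size, and $1-\rho=\kappa^{-1}$.*
2. *For $m=n=1$ and $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, it converges from all initial data, and $1-\rho=\kappa^{-1/2}$.*

Muesterov is therefore fully accelerated on scalar problems, which is consistent with the scalar experiments in [1]. We next show that this ends in dimension two.

## 3 Momentum after a general nonlinear transform

Our first result holds in a fixed matrix size. It requires no symmetry, monotonicity or boundedness of the transform.

**Theorem 1.** *Let $mn\ge2$, and let $N$ be a gradient transform other than the identity. There are constants $C,c>0$, depending only on $N$, such that every cycle-free scheme with memory $p$ satisfies*

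$$1-\rho\le\min\{C^p\kappa^{-1},\ C\kappa^{-1/2-c}\}.$$

Since Nesterov's method handles the identity, this characterizes the transforms that allow full acceleration.

**Corollary 1.** *Let $mn\ge2$. A gradient transform admits, for all $\kappa$, schemes that converge from all initial data with $1-\rho=\Omega(\kappa^{-1/2})$ if and only if it is the identity. For any other transform, such schemes need memory $\Omega(\log\kappa)$ to improve on $\kappa^{-1}$ by a power of $\kappa$.*

In particular, every cycle-free tuning of Muesterov has $1-\rho=O(\kappa^{-1})$ when $mn\ge2$. This holds for the Newton–Schulz implementation as well as for its soft-sign model.

### 3.1 Why fast schemes cycle

The proof shows that a scheme exceeding the bound behaves, on some band of frequencies, like the undamped equation $\ddot y=-N(\nabla f(y))$. For linear $N$ this force is conservative. For every nonlinear $N$, we find a nearly circular loop along which it supplies energy, and we adjust the amplitude until the supply balances the small remaining damping. The resulting objective has condition number at most four.

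## 4 Spectral transforms in all matrix sizes

Nesterov's guarantee does not depend on the dimension. If the same is required of a spectral transform, the gap in the exponent is at least $1/6$, whatever the profile.

**Theorem 2.** *Let $\varphi$ be a profile other than the identity. There is a constant $C$, depending only on $\varphi$, such that every safe scheme, of any memory, satisfies $1-\rho\le C\kappa^{-2/3}$.*

The mechanism is rectification: the nonlinearity converts fast oscillations of the gradient into a slow forcing, which momentum amplifies. The exponent cannot be improved for all profiles at once.

**Proposition 2.** *For every $\theta\in(1,3/2)$ there is a profile other than the identity that admits, for every $\kappa\ge2$, a scheme that is cycle-free in every matrix size and has $1-\rho\ge\frac12\kappa^{-1/\theta}$.*

### 4.1 The soft sign

The soft sign also saturates, and this removes all polynomial acceleration.

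**Theorem 3.** *For every $\eta>0$ there is a constant $C_\eta$ such that every safe scheme for the soft sign, of any memory and for any $\varepsilon>0$, satisfies $1-\rho\le C_\eta\kappa^{-1+\eta}$.*

Combining this with Proposition 1 gives the optimal exponent.

**Corollary 2.** *For the soft sign, the supremum of $1-\rho$ over all safe schemes is $\kappa^{-1+o(1)}$ as $\kappa\to\infty$.*

The proof turns saturation into an approximate maximum principle for a filter attached to the scheme. A Wiener–Hopf factorization then limits how quickly the gain of the scheme can grow toward low frequencies.

## 5 Conclusion

We showed that Muesterov's convergence guarantee cannot be upgraded to an accelerated one outside the scalar case. For guarantees valid in all matrix sizes, replacing its momentum by any constant-coefficient scheme gains at most a factor $\kappa^{o(1)}$. Every other nonlinear profile also loses a fixed power of $\kappa$ relative to Nesterov's rate.

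We do not know whether the factor $\kappa^{o(1)}$ can be removed, and the proofs of Theorems 2 and 3 do not bound the size of the hard matrices. The results do not cover restarts, time-varying coefficients, or methods such as Muon itself that average the gradients before transforming them.

## A Proofs of the results

### A.1 Common tools

We use the interpolation theorem [17, Theorem 4]. Finitely many triples $(y_k,G_k,f_k)$ are points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $k,l$,

$$f_l-f_k-\langle G_k,\Delta y\rangle\ge\frac{\|\Delta G\|^2+\mu L\|\Delta y\|^2-2\mu\langle\Delta G,\Delta y\rangle}{2(L-\mu)},\tag{4}$$

where $\Delta y=y_l-y_k$ and $\Delta G=G_l-G_k$. By the Arzelà–Ascoli theorem, the same holds for countably many triples. Put

$$U_k=Ly_k-G_k,\qquad V_k=G_k-\mu y_k,$$

$$\phi_k=(L-\mu)f_k+\mu\langle G_k,y_k\rangle-\tfrac12\|G_k\|^2-\tfrac{\mu L}2\|y_k\|^2.$$

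Expanding shows that (4), multiplied by $L-\mu$, is

$$\phi_l-\phi_k+\langle V_k,U_k-U_l\rangle\ge0.\tag{5}$$

**Lemma 1.** *Let $N$ be a gradient transform other than the identity, in any dimension, and let $0<\eta<1$. There are an open ball $B$ centered at zero and a $C^1$ map $M$ on $B$ with $N\circ M=\mathrm{id}$, $M(0)=0$, $\|DM-I\|\le\eta$ and $M\ne\mathrm{id}$.*

*Proof.* Let $B_0$ be the largest closed ball centered at zero, possibly $\{0\}$, on which $N=\mathrm{id}$. Then $DN=I$ on $B_0$, so $\|DN-I\|\le\eta/2$ on a slightly larger open ball. There $N$ is a diffeomorphism onto an open set, which contains an open ball $B\supset B_0$ centered at zero. Let $M$ be the inverse on $B$. It is not the identity, by the maximality of $B_0$. ∎

Theorems 1–3 are trivial if $\rho\ge1$ or if $\kappa$ is bounded by a constant. In their proofs we therefore assume that $\sigma:=1-\rho>0$ and that $\kappa$ is large. Define

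$$Q=\frac{a+\mu b}{a+Lb},\qquad q(s)=\log Q(e^s),$$

with the principal logarithm.

**Lemma 2.** *The function $Q$ is analytic and omits $(-\infty,0]$ on $\{|z|>\rho\}\cup\{\infty\}$, with $Q(\infty)=1$ and $Q(1)=1/\kappa$. For $s\ge0$ we have $|q'(s)|\le2/(s+\sigma)$, and hence $Q(e^s)\le4/\kappa$ on $[0,\sigma]$. If $\Lambda\ge9$ and $\kappa>\Lambda^2$, there is an interval $[s_-,s_+]\subset[\sigma,1]$ such that*

$$\Lambda/\kappa\le Q(e^s)\le1/\Lambda\ \text{ on }[s_-,s_+],\qquad q(s_+)-q(s_-)=\log(\kappa/\Lambda^2).\tag{6}$$

*Proof.* If $Q(z)=-t\le0$, then $z$ is a root of $a+\lambda b$ with $\lambda=(\mu+tL)/(1+t)$, so $|z|\le\rho$. The two values follow from $\deg b<p$ and $a(1)=0\ne b(1)$.

The function $\sqrt{Q(e^s)}$ has positive real part for $\operatorname{Re}s>-\sigma$ and is real for real $s$. The Schwarz–Pick lemma gives the bound on $q'$. Harnack's inequality on $|z|>1$ gives $Q(e)\ge\tanh^2(1/2)>1/9$. Let $s_+$ be the first $s>0$ with $Q(e^s)=1/\Lambda$, and let $s_-$ be the last $s<s_+$ with $Q(e^s)=\Lambda/\kappa$. ∎

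### A.2 Proof of Proposition 1

**Statement.** With $\alpha=\varepsilon/L$, Muesterov converges globally with $1-\rho=\kappa^{-1}$ for $\beta=0$. On scalar problems it does so with $1-\rho=\kappa^{-1/2}$ for Nesterov's $\beta$.

*Proof.* For $\beta=0$, smoothness and $\langle G,N(G)\rangle\ge\|N(G)\|^2$ show that each step decreases $f$ by at least $\|N(\nabla f(y_k))\|^2/(2L)$. Hence $\nabla f(y_k)\to0$. The root in (3) is $1-\lambda/L$.

In dimension one, $N\circ f'$ is the derivative of a convex $L$-smooth function $\psi$ minimized at $x^*$, and Muesterov is Nesterov's method on $\psi$. The standard gradient-step inequality reads

$$\psi(x_{k+1})+\tfrac L2|x_{k+1}-x_k|^2\le\psi(x_k)+\tfrac L2\beta^2|x_k-x_{k-1}|^2.$$

It gives $x_{k+1}-x_k\to0$. Thus $\psi'(y_k)=L(y_k-x_{k+1})\to0$ and $y_k\to x^*$. The roots in (3) have modulus $\sqrt{\beta(1-\lambda/L)}$, whose maximum is $1-\kappa^{-1/2}$. ∎

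### A.3 Proof of Theorem 1

**Statement.** If $mn\ge2$ and $N\neq\mathrm{id}$, every cycle-free scheme has $\sigma\le\min\{C^p\kappa^{-1},C\kappa^{-1/2-c}\}$.

*Proof.* Let $\eta$ be a small absolute constant, fixed in Step 2, and take $M$ and $B$ from Lemma 1.

**Step 1: a loop with nonzero work.** Write $\partial^{-1}$ for the zero-mean primitive of a zero-mean $2\pi$-periodic function. Let $\mathcal U$ consist of the zero-mean $C^1$ loops $u$ in $B$ such that, for some $r>0$ and orthonormal $e_1,e_2$,

$$\|u/r-(e_1\cos t+e_2\sin t)\|_{C^1}<\eta.$$

This set is open among zero-mean $C^1$ loops. Define

$$\mathcal E(u)=\int_0^{2\pi}\langle M(u),\partial^{-1}u\rangle\,dt.$$

We claim that $\mathcal E$ does not vanish identically on $\mathcal U$. Suppose it does. Its first variation then vanishes in every zero-mean direction, and integration by parts gives

$$\frac{d}{dt}\big[DM(u)^\top\partial^{-1}u\big]=M(u)-\operatorname{mean}M(u)\qquad(u\in\mathcal U).\tag{7}$$

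Fix $u\in\mathcal U$ and an interval $I$ of length $\pi$. Choose a smooth zero-mean periodic function $\chi$ equal to one on $I$. For every small vector $w$, the loop $u+\chi'w$ lies in $\mathcal U$ and agrees with $u$ on $I$, where its primitive is $\partial^{-1}u+w$. Subtracting the two instances of (7) shows that $DM(u(t))^\top w$ is affine on $I$. Thus $DM(u(t))$ is locally affine and periodic, hence constant along each loop of $\mathcal U$.

Every $x\in B\setminus\{0\}$ equals $u(0)$ for a circle $u\in\mathcal U$. For $x'$ near $x$, the loop $u+(x'-x)\cos t$ lies in $\mathcal U$, passes through $x'$, and meets $u$. Hence $DM$ is locally constant on $B\setminus\{0\}$, which is connected. This gives $M=\mathrm{id}$, a contradiction.

Time reversal preserves $\mathcal U$ and changes the sign of $\mathcal E$. By density, we may therefore fix a trigonometric polynomial $u=\sum_{0<|j|\le J}u_je^{ijt}$ in $\mathcal U$ with $\mathcal E(u)<0$. Let $r$ be its radius in the definition of $\mathcal U$.

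**Step 2: a criterion for cycles.** Put $W=b/a$. We show that there is $\tau>0$, depending only on $N$, with the following property. If $\lambda>0$ and $\omega$ satisfy

$$|\lambda j^2W(e^{ij\omega})+1|<\tau,\qquad\operatorname{Im}W(e^{ij\omega})<0\qquad(1\le j\le J),\tag{8}$$

then the scheme has a cycle on $\mathcal F_{\lambda/2,2\lambda}$. Condition (8) is open and excludes $\omega\in2\pi\mathbb Z$, so we may assume that $\omega/2\pi$ is a rational non-integer.

Let

$$x(t)=-\lambda\sum_jW(e^{ij\omega})u_je^{ijt},\qquad \mathcal I(\theta)=\int_0^{2\pi}\langle M(\theta u),\dot x\rangle\,dt.$$

As $\tau\to0$, the loop $x$ tends to $-\partial^{-2}u$ in $C^1$, so $\mathcal I(1)\to-\mathcal E(u)>0$. On the other hand,

$$\lim_{\theta\downarrow0}\mathcal I(\theta)/\theta=4\pi\lambda\sum_{j=1}^Jj\operatorname{Im}W(e^{ij\omega})\,\|u_j\|^2<0.$$

For small $\tau$ there is therefore $\theta\in(0,1)$ with $\mathcal I(\theta)=0$.

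The loops $X=x/r$ and $\Gamma=M(\theta u)/(\theta r)$ are $O(\eta)$-close in $C^1$ to the same unit circle. The function $F(t)=\int_0^t\langle\Gamma,\dot X\rangle$ is periodic. For $|t'-t|\le\pi$, the chord $\Delta=X(t')-X(t)$ has length at least $|t'-t|/2$. Writing $\Gamma=X+(\Gamma-X)$, we obtain

$$\Gamma(t')-\Gamma(t)=\Delta+O(\eta\|\Delta\|),\qquad F(t')-F(t)-\langle\Gamma(t),\Delta\rangle=(\tfrac12+O(\eta))\|\Delta\|^2.$$

For the class $\mathcal F_{1/2,2}$, the right side of (4) is $(\frac13+O(\eta))\|\Delta\|^2$. So (4) holds once $\eta$ is a small enough absolute constant.

After rescaling, we obtain $f\in\mathcal F_{\lambda/2,2\lambda}$ with gradient $M(\theta u(k\omega))$ at $y_k=\theta x(k\omega)/\lambda$. The transformed gradients are $\theta u(k\omega)$, so (2) holds at each frequency. The sequence $y_k$ is periodic, and it is nonconstant by the chord bound.

**Step 3: steep growth of $q$ gives a cycle.** We show that there is $\gamma\in(0,1/9]$, depending only on $N$, such that every cycle-free scheme satisfies

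$$sq'(s)<2-\gamma\quad\text{whenever } s>0\text{ and }\tfrac1{\gamma\kappa}\le Q(e^s)\le\gamma.\tag{9}$$

Otherwise there are cycle-free schemes, indexed by $l$, and points $s_l$ such that $s_lq_l'(s_l)\to2$, $Q_l(e^{s_l})\to0$ and $\kappa_lQ_l(e^{s_l})\to\infty$. On the unit disc define

$$h_l(\zeta)=q_l\Big(s_l\frac{1+\zeta}{1-\zeta}\Big)-q_l(s_l)-2\log\frac{1+\zeta}{1-\zeta}.$$

This function has real Taylor coefficients and $h_l(0)=0$. Its imaginary part is bounded, with boundary values in $(-2\pi,0)$ on the upper semicircle. Moreover,

$$\frac2\pi\int_0^\pi\operatorname{Im}h_l(e^{it})\sin t\,dt=h_l'(0)=2s_lq_l'(s_l)-4\to0.$$

Hence $\operatorname{Im}h_l\to0$ in $L^2$ of the circle, and Parseval's identity gives $h_l\to0$ in $L^2$. Along a subsequence, for almost every $t>0$,

$$q_l(is_lt)-q_l(s_l)\to2\log t+i\pi.$$

Choose $t$ so that this holds at $t,2t,\dots,Jt$, and put $\omega=s_lt$ and $\lambda=L_lQ_l(e^{s_l})t^2$. Since $W=(1-Q)/(LQ-\mu)$, we have $\lambda j^2W(e^{ij\omega})\to-1$ for $1\le j\le J$. The argument of $Q_l(e^{ij\omega})$ tends to $\pi$ from below. Thus eventually $\operatorname{Im}Q_l>0$ at these points, which means $\operatorname{Im}W<0$.

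Finally, $\lambda/L_l\to0$ and $\lambda/\mu_l\to\infty$. Step 2 now gives a cycle on $\mathcal F_{\mu_l,L_l}$, a contradiction.

**Step 4: integration.** Apply Lemma 2 with $\Lambda=1/\gamma$. By (6) and (9),

$$\log(\gamma^2\kappa)\le(2-\gamma)\log(1/\sigma),$$

which is the second bound.

For the first bound, substitute $x=e^s-1$ and let

$$\vartheta(x)=x\frac{d}{dx}\log Q(1+x)=(1-e^{-s})q'(s).$$

This is a sum of $2p$ terms $\pm x/(x-\zeta)$ with $\operatorname{Re}\zeta<0$. Since $|x-\zeta|\ge\max\{x,|\zeta|\}$, each term is within $\min\{x/|\zeta|,|\zeta|/x\}$ of an integer. Consequently

$$\int_0^\infty\operatorname{dist}(\vartheta(x),\mathbb Z)\,\frac{dx}x\le4p.$$

On the interval in (6) we have $x\in[\sigma,2]$ and $\vartheta<2-\gamma$. The latter implies $\vartheta\le1+\operatorname{dist}(\vartheta,\mathbb Z)/\gamma$. Integrating gives $\log(\gamma^2\kappa)\le\log(2/\sigma)+4p/\gamma$, as required. ∎

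### A.4 A multiplier for safe schemes

A function $F(z)=\sum_jF_jz^j$ on the unit circle acts on sequences by $(Fv)_k=\sum_jF_jv_{k+j}$. Let $\varphi$ be a profile, and let $M$ be a $C^1$ function on $(-r_1,r_1)$ with $M(0)=0$ and $\varphi\circ M=\mathrm{id}$. Put

$$R=\frac{a}{a+\mu b}=\frac{1-1/(\kappa Q)}{1-1/\kappa}.$$

**Lemma 3.** *For a safe scheme with $\rho<1$, there is a function $Z(z)=1-\sum_{\tau\ne0}\nu_\tau z^\tau$, with $\nu_\tau\ge0$ and $\sum\nu_\tau\le1$, such that the following holds with $P=Z/Q$. If $v\in\ell^2(\mathbb Z)$ is real, $u=Rv$ satisfies $\|u\|_\infty<r_1$, and $d=M(u)-u$, then*

$$\langle v+d,\ Pv+Zd\rangle\ge0.\tag{10}$$

*Proof.* For a finitely supported real sequence $\xi$ with $\|a\xi\|_\infty<r_1$, put $u=a\xi$, $y=-b\xi$ and $g=M(u)$. We call $(y,g)$ a *pulse*. It is finitely supported and satisfies $ay+b\varphi(g)=0$. With $U=Ly-g$ and $V=g-\mu y$, define

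$$c(\tau)=\sum_kV_k(U_k-U_{k+\tau}),\qquad c(\infty)=\sum_kV_kU_k.$$

This is a continuous function on the one-point compactification $\mathcal T$ of $\mathbb Z\setminus\{0\}$. We claim that no convex combination of such functions is strictly positive on $\mathcal T$. Otherwise, after making the weights rational and repeating pulses, some finite list of pulses has $\sum c>0$ on $\mathcal T$. We show that both alternatives in the definition of safety then fail.

*A cycle.* Repeat each pulse periodically, with a common period $n_0$ larger than twice the length of an interval containing all the supports. Use all $n_0$ shifts of all the pulses as the entries of diagonal matrices $y_k$ and $G_k$. Then $ay+bN(G)=0$. For $k\not\equiv l\pmod{n_0}$,

$$\langle V_k,U_k-U_l\rangle=\sum c(\tau)>0,$$

where $\tau\equiv l-k$ and $|\tau|\le n_0/2$. Thus (5) holds when the values $f_k$ are chosen so that every $\phi_k=0$. The interpolating function has $(y_k)$ as a periodic solution. It is nonconstant because $U_k\ne U_l$.

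*A nonconvergent run from rest, when $b_{p-1}\ne0$.* In each entry, keep only the copies of the pulse that are supported in $k\ge1$. The new data still satisfy $ay+bN(G)=0$. They vanish for $k\le0$ and agree with the cycle from some time $k_0$ on. With $\phi_k=0$, inequality (5) can fail only if $\min\{k,l\}<k_0$, and only by a bounded amount.

Now run the scheme from rest on the scalar function $\frac\lambda2w^2$, with $\mu<\lambda<L$. For the linearized run from $w_0=1$, the iterate $w_k$ is a polynomial in $\lambda$ of degree exactly $k$. So we may choose $\lambda$ for which these iterates are nonzero and pairwise distinct. They tend to zero because $\rho<1$. By local exponential stability, the nonlinear run divided by $w_0$ tends to the linearized one uniformly in $k$ as $w_0\to0$. For small $w_0\ne0$ we therefore have

$$\inf\{|w_k-w_l|:\ 0\le k<k_0,\ l\ge0,\ l\ne k\}>0.$$

Each additional diagonal entry carrying this run adds $\frac12(L-\lambda)(\lambda-\mu)(w_k-w_l)^2$ to the left side of (5). With enough such entries, (5) holds for all $k,l\ge0$. The interpolating function has a run from rest that does not converge. This proves the claim.

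By the Hahn–Banach theorem, there is a probability measure $\nu$ on $\mathcal T$ with $\int c\,d\nu\le0$ for every pulse. This inequality is $\langle V,ZU\rangle\le0$. For $v=(a+\mu b)\xi$ we have $u=Rv$, $V=v+d$ and $U=-Q^{-1}v-d$, which gives (10). These sequences $v$ are dense in $\ell^2$, because $a+\mu b$ has no zero on the unit circle. The general case follows by continuity. ∎

Scaling $v$ to zero in (10) gives $\operatorname{Re}P\ge0$ on the unit circle.

We also use the Wiener–Hopf factorization of a possibly defective random walk [18, §XVIII.3]. It states that, on the unit circle,

$$Z=c_Z\,Z_1\overline{Z_2},\qquad Z_i(z)=1-\sum_{j\ge1}h_{ij}z^{-j},$$

where $c_Z$ is a constant, $h_{ij}\ge0$ and $\sum_jh_{ij}\le1$. Comparing constant terms gives $c_Z\in[\frac12,1]$. Each $Z_i$ has positive real part on $|z|>1$. Hence $\log Z_i$ has bounded imaginary part, lies in $H^2$, and is the Poisson integral of its boundary values.

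Almost everywhere, $\arg Z_1-\arg Z_2\in[-\pi,\pi]$ is an argument of $Z$. Since $\operatorname{Re}Z\ge0$, it lies in $[-\frac\pi2,\frac\pi2]$. Subtracting $\arg Q$ gives an argument of $P$ in $(-\frac{3\pi}2,\frac{3\pi}2)$, which must likewise lie in $[-\frac\pi2,\frac\pi2]$. Thus, with principal branches,

$$\log P=\log c_Z+\log Z_1+\overline{\log Z_2}-\log Q\quad\text{a.e.}\tag{11}$$

For $s>0$, let $A_s(F)=\sum_jF_je^{-s|j|}$. This is the Poisson average of $F$ seen from the point $e^s$. Suppose $F$ is analytic on $\{|z|>1\}\cup\{\infty\}$, with real coefficients and $|\operatorname{Im}F|\le\pi$. Then $A_s((F-F(e^s))^2)=0$, and therefore

$$A_s\big(|F-F(e^s)|^2\big)\le2\pi^2.\tag{12}$$

This also holds for $s=\infty$, where $A_\infty$ is the uniform average.

### A.5 Proof of Theorem 2

**Statement.** For a profile other than the identity, every safe scheme has $\sigma\le C\kappa^{-2/3}$.

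*Proof.* Take $M$ from Lemma 1 in dimension one. Constants in this proof depend only on $\varphi$.

**Step 1: rectification.** There is a real trigonometric polynomial $H(s,t)$, with values in $(-r_1,r_1)$ and zero mean in $s$ for each $t$, such that the Fourier coefficient $\gamma_0$ of $e^{it}$ in $M(H)$ is nonzero. Otherwise $\iint M(H)\cos t=0$ for all such $H$. Differentiating at $H=r\cos s$ in the direction $\cos(js)\cos t$ gives

$$\int_0^{2\pi}M'(r\cos s)\cos(js)\,ds=0\qquad(j\ge1,\ 0<r<r_1).$$

Then $M'$ is constant, contrary to $M\ne\mathrm{id}$.

We use $H$ to prove

$$|Z|\le C(|Q|+1/\kappa)\quad\text{on the unit circle}.\tag{13}$$

First, (10) extends to finite trigonometric sums $v$, with the time average as inner product. To see this, multiply $v$ by a trapezoidal window with plateau length $l$ and ramp length $\sqrt l$, divide by $l$, and let $l\to\infty$. All the filters have summable coefficients. Hence the condition $\|u\|_\infty<r_1$ is preserved for large $l$, and the boundary terms are $o(l)$.

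Fix $\omega$ with $\omega/2\pi$ irrational. The sequence $H(k\theta,k\omega)$ has finitely many frequencies $j\theta+j'\omega$, all with $j\ne0$. Each is uniformly distributed modulo $2\pi$ when $\theta$ is. By (12) for $\log Q$ and Chebyshev's inequality, we can choose $\theta$, rationally independent of $\omega$ and $2\pi$, so that $|Q|\ge c_0>0$ at all these frequencies.

For large $\kappa$ we then have $|R|\ge\frac12$ and $|P|\le2/c_0$ there. So there is a trigonometric sum $v^0$ with these frequencies such that $(Rv^0)_k=H(k\theta,k\omega)$, with $v^0$ and $Pv^0$ bounded by a constant.

Apply (10) to

$$v_k=v^0_k+2\operatorname{Re}(\zeta e^{ik\omega}),\qquad|\zeta|=\frac{c_1}{1+|R(e^{i\omega})|},$$

with $c_1$ small. Then $u$ differs from $H(k\theta,k\omega)$ by at most $2c_1$, and $v$ and $d$ are bounded by a constant. By equidistribution, the coefficient of $e^{ik\omega}$ in $v+d$ is $\gamma_0+O(c_1)$. Therefore

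$$0\le C+2\operatorname{Re}\big[P(e^{i\omega})\,\zeta\,\overline{(\gamma_0+O(c_1))}\big].$$

Fix $c_1$ so that the error term is at most $|\gamma_0|/2$, and choose the phase of $\zeta$ so that $P\zeta\bar\gamma_0\le0$. This gives

$$|P|\le C(1+|R|)\le C'\big(1+1/(\kappa|Q|)\big)$$

at $e^{i\omega}$. Multiplying by $|Q|$ and using continuity proves (13).

**Step 2: evaluation at $e^\sigma$.** Since $\operatorname{Re}\sqrt Q>0$, we have $|Q|+1/\kappa\le|\sqrt Q+\kappa^{-1/2}|^2$. Take logarithms in (13), apply $A_\sigma$, and use $Q(e^\sigma)\le4/\kappa$. The result is

$$Z_1(e^\sigma)Z_2(e^\sigma)\le18C/\kappa.$$

By (11), the analytic function $\log Z_1-\log Z_2-\log Q$ has imaginary part in $[-\frac\pi2,\frac\pi2]$ on the circle, and hence on $|z|>1$. So $F=Z_1/(Z_2Q)$ has nonnegative real part, and $F(\infty)=1$. Harnack's inequality gives $F(e^\sigma)\le\coth(\sigma/2)\le3/\sigma$.

Finally, $Z_1(e^\sigma)\ge1-e^{-\sigma}\ge\sigma/2$. Evaluating $Z_1^2=F\cdot Q\cdot Z_1Z_2$ at $e^\sigma$ yields

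$$\frac{\sigma^2}4\le\frac3\sigma\cdot\frac4\kappa\cdot\frac{18C}\kappa,$$

which is the claimed bound. ∎

### A.6 Proof of Proposition 2

**Statement.** For $1<\theta<3/2$, some nonlinear profile admits, for all $\kappa\ge2$, schemes that are cycle-free in every size and have $\sigma\ge\frac12\kappa^{-1/\theta}$.

*Proof.* Put

$$r=1-\kappa^{-1/\theta},\qquad Q_0=(1-r/z)^\theta,\qquad Z=(1-r/z)(1-rz)^{\theta-1}.$$

We have $(1-rz)^{\theta-1}=1-\sum_{j\ge1}c_jr^jz^j$ with $c_j$ positive and decreasing. So all nonconstant coefficients of $Z$ are nonpositive, while $Z(1)>0$. On the unit circle, $Z/Q_0$ has modulus one and argument at most $(\theta-1)\pi<\pi/2$ in absolute value.

Truncate the series of $Q_0$ and adjust its coefficient of $z^{-1}$. This gives a polynomial $Q$ in $1/z$, of some degree $p$, with $Q(\infty)=1$, $Q(1)=1/\kappa$, and $Q/Q_0$ as close to one as we wish on $|z|\ge(1+r)/2$. In particular, $Q$ omits $(-\infty,0]$ there. The scheme

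$$a=z^p\,\frac{LQ-\mu}{L-\mu},\qquad b=z^p\,\frac{1-Q}{L-\mu}$$

therefore has $\rho\le(1+r)/2$. We may also arrange that, on the unit circle,

$$\operatorname{Re}(Z\bar Q)\ge c_\theta|Q|^2,\qquad |Z|\le2|Q|,\qquad \tfrac1{2\kappa}\le|Q|\le4,$$

with $c_\theta>0$.

Consider a periodic solution, translated so that $x^*=0$, and take norms over one period. Put $G_k=\nabla f(y_k)$ and $d=G-N(G)$. Summing (5) gives $\sum_k\langle V_k,U_k-U_{k+\tau}\rangle\ge0$. Applying (5) in both directions between $y_k$ and $x^*$ gives $\langle V_k,U_k\rangle\ge0$. Hence $\langle V,ZU\rangle\ge0$.

Recursion (2) reads $V=-QU+(1-Q)d$, so $c_\theta\|QU\|\le10\|d\|$. Since $G=(V+U/\kappa)/(1-1/\kappa)$, it follows that $\|G\|\le C_\theta\|d\|$ for some $C_\theta\ge1$.

Now take $\varphi(t)=(1-\eta)t+\eta t/\sqrt{1+t^2}$ with $\eta=1/(2C_\theta)$. Then $\|d\|\le\eta\|G\|$, so $G=0$ and the solution is constant. ∎

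### A.7 Proof of Theorem 3

**Statement.** For the soft sign and every $\eta>0$, every safe scheme has $\sigma\le C_\eta\kappa^{-1+\eta}$.

We apply Lemma 3 with $M(u)=u/\sqrt{1-u^2}$ on $(-1,1)$. For $x\in\mathbb R$, define the resolvent

$$K_x=\frac{e^x}{e^x+P}.$$

Since $\operatorname{Re}P\ge0$,

$$|K_x|\le\min\{1,e^x/|P|\},\qquad|1-K_x|\le\min\{1,|P|/e^x\}.\tag{14}$$

The next lemma adapts the classical method of proving a maximum principle by testing a resolvent equation against a function of its solution.

**Lemma 4.** *For all $B,\delta>0$ there is $\Lambda_0=\Lambda_0(B,\delta)$ with the following property. Let $\Omega>0$, and let $w$ be a real sequence with $\|w\|_\infty\le1$ and $\|w\|_2^2\le B/\Omega$. Suppose its Fourier transform is supported in*

$$\{\omega:\ |\omega|\le\Omega,\ \ \Lambda_0/\kappa\le|Q(e^{i\omega})|\le1/\Lambda_0\}.\tag{15}$$

*Then $\|K_xw\|_\infty\le1+\delta$ for every $x$.*

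*Proof.* Suppose $\|K_xw\|_\infty>1+\delta$. Then (15) is nonempty, so $\kappa\ge\Lambda_0^2$, and $|R-1|\le2/\Lambda_0$ on (15) when $\Lambda_0\ge2$. Every sequence with frequencies in $[-\Omega,\Omega]$ satisfies $\|\cdot\|_\infty\le\sqrt\Omega\,\|\cdot\|_2$. Hence $\|RK_xw\|_\infty\ge1+\delta/2$ for large $\Lambda_0$.

Put $h_0=1/(1+\delta/2)$ and $h_1=(1+h_0)/2$. Let $h\in[(1+h_1)/2,1)$ be a number to be chosen below. Scale $w$ down so that $v=K_xw$ and $u=Rv$ satisfy $\|u\|_\infty=h$. Now

$$\|w\|_\infty\le h_0,\qquad\|u\|_2\le2\sqrt{B/\Omega},\qquad\|u-v\|_2\le2\|w\|_2/\Lambda_0.$$

The definition of $K_x$ gives $Pv=e^x(w-v)$. Since $Z=QP$, it follows from (14) and (15) that

$$\|Zv\|_2\le e^x\|w\|_2/\Lambda_0,\qquad\|Zu\|_2\le2\|Zv\|_2.$$

The sequence $d=M(u)-u$ is a function of $u$ that vanishes at zero and has Lipschitz constant $C_h$ on $[-h,h]$. Therefore $|\langle v,Zd\rangle|\le C_h\|Zv\|_2\|u\|_2$. Moreover,

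$$\langle d,Zd\rangle=\Big(1-\sum_\tau\nu_\tau\Big)\|d\|_2^2+\frac12\sum_{\tau,k}\nu_\tau(d_k-d_{k+\tau})^2\le C_h^2\langle u,Zu\rangle.$$

Insert these estimates in (10), write $v+d=M(u)+(v-u)$, and multiply by $\Omega e^{-x}$. We obtain

$$\Omega\sum_kM(u_k)(w_k-u_k)\ge-C(B,h)/\Lambda_0.\tag{16}$$

The terms with $|u_k|\le h_1$ contribute at most $C(B,\delta)$ to the left side, by the Cauchy–Schwarz inequality. Every other term of the sum is at most $-(h_1-h_0)|M(u_k)|$.

By symmetry, assume $u_{k_0}=h$ for some $k_0$. The second differences of $u$ are bounded by $\Omega^{5/2}\|u\|_2\le2\sqrt B\,\Omega^2$. Since $k_0$ is a maximum, $u_{k_0+j}\ge h-2\sqrt B(\Omega j)^2$ for $j\ge0$. Choose $t_0=t_0(B,\delta)>0$ with $2\sqrt B\,t_0^2<(1-h_1)/2$. Comparing the sum over $0\le j\le t_0/\Omega$ with an integral, the left side of (16) is at most

$$C(B,\delta)-(h_1-h_0)\int_0^{t_0}M\big(h-2\sqrt B\,t^2\big)\,dt.$$

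The integral tends to infinity as $h\uparrow1$, because $M(1-2\sqrt B\,t^2)$ has order $1/t$ near zero. Choose $h$ so that the last display is at most $-1$, and then choose $\Lambda_0>C(B,h)$. This contradicts (16). ∎

**Lemma 5.** *There is an absolute constant $C$ such that, for each $\ell\ge1$, some $\Lambda=\Lambda(\ell)\ge9$ has the following property. If $0<s_2=e^\ell s_1\le1$ and $\Lambda/\kappa\le Q(e^{s_2})\le1/\Lambda$, then*

$$q(s_2)-q(s_1)\le\ell+C\sqrt\ell.$$

*Proof.* Let $\psi_j=e^{s_1j}-e^{s_2j}$ for $j<0$ and $\psi_j=0$ for $j\ge0$. Define $\mathcal D(F)=\sum_jF_j\psi_j$. For $F\in H^2(|z|>1)$ we have $\mathcal D(F)=F(e^{s_1})-F(e^{s_2})$ and $\mathcal D(\bar F)=0$.

The Schwarz–Pick lemma gives $|s\frac{d}{ds}\log Z_i(e^s)|\le1$. By (11),

$$\mathcal D(\log P)=\log\frac{Z_1(e^{s_1})}{Z_1(e^{s_2})}+q(s_2)-q(s_1)\ge q(s_2)-q(s_1)-\ell.$$

It therefore suffices to prove $\mathcal D(\log P)\le C\sqrt\ell$.

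**Step 1: estimates by Poisson averages.** For $j\geq 1$ we have $\psi_{-j}=\int_{s_1}^{s_2}sje^{-sj}\,\frac{ds}s$. With $r=e^{-s}$ and $|z|=1$,

$$\Big|\sum_{j\ge1}sjr^jz^j\Big|=\frac{sr}{|1-rz|^2}\le\frac{1-r^2}{|1-rz|^2}.$$

The right side is the Poisson kernel. Hence

$$|\mathcal D(F)|\le\int_{s_1}^{s_2}A_s(|F|)\,\frac{ds}s.\tag{17}$$

Put $t(s)=A_s(\log P)$, a real number. By (11) and the derivative bounds above, $|st'(s)|\le4$. By (11) and (12), $A_s(|\log P-t(s)|^2)\le C$. Chebyshev's inequality and (14) then give

$$A_s(|K_x|)\le\frac{C}{(t(s)-x)^2}\ \text{ for }x<t(s),\qquad A_s(|1-K_x|)\le\frac C{(x-t(s))^2}\ \text{ for }x>t(s).\tag{18}$$

Let $s_*$ minimize $t$ on $[s_1,s_2]$, and put $t_*=t(s_*)$. Then $t_*\le t(s)\le t_*+4\ell$ on this interval.

**Step 2: a one-sided estimate.** We claim that, for large $\Lambda$,

$$-\mathcal D(K_x)\le A_{s_*}(|1-K_x|)+1/\ell\quad\text{for all }x.\tag{19}$$

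Take $w_j=e^{-s_*|j|}-\psi_j$. Both terms lie in $[0,1]$, so $\|w\|_\infty\le1$. The Fourier transform of $w$ is bounded by $C_\ell$ times the Poisson kernel at $e^{s_2}$, and $\|w\|_2^2\le C_\ell/s_2$.

Put $\delta=1/(4\ell)$ and $\Omega=Ds_2$, and let $w^0$ be the part of $w$ with frequencies in (15). By (12) for $\log Q$ and Chebyshev's inequality, the Fourier transform of $w-w^0$ has $L^1$ norm at most

$$C_\ell\Big(\frac1D+\frac1{\log^2(\Lambda/\Lambda_0)}\Big).$$

Choose $D$ large, then $\Lambda_0$ from Lemma 4 with $B=C_\ell D$, and then $\Lambda$, so that this quantity is at most $\delta$. All three choices depend only on $\ell$.

Lemma 4 applies to $w^0/(1+\delta)$. Together with $|K_x|\le1$, it gives

$$A_{s_*}(K_x)-\mathcal D(K_x)=(K_xw)_0\le(1+\delta)^2+\delta\le1+1/\ell.$$

This proves (19).

**Step 3: integration over the resolvent.** Wherever $P\ne0$,

$$\log P=\int_{\mathbb R}\Big(\frac{e^x}{e^x+1}-K_x\Big)dx.$$

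By (14), the integral of the absolute value is $O(1+|\log|P||)$, which is integrable on the circle. Since $\mathcal D(1)=0$, Fubini's theorem gives

$$\mathcal D(\log P)=-\int_{\mathbb R}\mathcal D(K_x)\,dx.$$

Write $x=t_*+\xi$. By (17)–(19), and using $-\mathcal D(K_x)=\mathcal D(1-K_x)$ in the last case,

$$-\mathcal D(K_x)\le\begin{cases}C\ell/\xi^2,&\xi<-\sqrt\ell,\\ 2,&|\xi|\le\sqrt\ell,\\ C/\xi^2+1/\ell,&\sqrt\ell<\xi\le5\ell,\\ C\ell/(\xi-4\ell)^2,&\xi>5\ell.\end{cases}$$

The integral of the right side is $O(\sqrt\ell)$, with an absolute constant. ∎

*Proof of Theorem 3.* Fix $\ell\ge1$, take $\Lambda(\ell)$ from Lemma 5, and take $[s_-,s_+]$ from Lemma 2. Split this interval into pieces of logarithmic length $\ell$ and one shorter piece. Lemma 5 applies to each full piece. On the shorter one, $q$ increases by at most $2\ell$, by Lemma 2. Summing and using (6),

$$\log(\kappa/\Lambda^2)\le\big(1+C/\sqrt\ell\big)\log(1/\sigma)+2\ell.$$

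Choosing $\ell$ with $(1+C/\sqrt\ell)^{-1}\ge1-\eta$ gives $\sigma\le C_\eta\kappa^{-1+\eta}$. ∎
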